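\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\rv}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\codim}{\operatorname{codim}}

\title{Lossless Linear Sketching under Modular Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hosseini, Lovett and Yaroslavtsev proved that a $c$-bit streaming algorithm which handles $\Omega(n^2)$ binary updates to an $n$-dimensional vector can be replaced by a linear sketch with $O(c)$ bits. We show that $\tilde O(n\sqrt c)\le \tilde O(n^{3/2})$ updates already force a sketch with $c$ bits, with no multiplicative or additive loss in space. We also show that $\tilde O(n/\delta)$ updates force a sketch with $(1+\delta)c$ bits. The results hold for Boolean functions, approximation problems and search problems. For search problems, both stream lengths are optimal up to polylogarithmic factors. Modulo a fixed odd prime the second result still holds, while the threshold for lossless sketching moves to $\tilde\Theta(nc)$.
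\end{abstract}

\section{Introduction}

The standard way to process a stream with deletions is to store a few linear functions of the current vector. A line of work going back to \cite{Gan08,LNW14} explains why: an algorithm that is correct on sufficiently long streams can be converted into such a linear sketch. A conversion of this kind is judged by how long the streams must be, and by how much space it loses.

For modular updates, Hosseini, Lovett and Yaroslavtsev \cite{HLY19} gave a conversion that needs streams of quadratic length and loses a constant factor in space. We improve both parameters simultaneously, and determine the tradeoff between them up to polylogarithmic factors. Logarithms are in base two throughout.

\paragraph{Lossless sketching for binary data.}
In an XOR stream, a vector $x\in\F_2^n$ starts at zero and each update flips one coordinate. The algorithm must output $f(x)$ when the stream ends.

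\begin{definition}[\cite{KMSY18}]
The \emph{$\F_2$-sketch complexity} of $f:\F_2^n\to\{0,1\}$ with error $\gamma$ is the least $k$ for which there is a random pair $(\bm\ell,\rv h)$, with $\bm\ell:\F_2^n\to\F_2^k$ linear and $\rv h:\F_2^k\to\{0,1\}$ arbitrary, such that $\Pr[\rv h(\bm\ell(x))\ne f(x)]\le\gamma$ for all $x$.
\end{definition}

Given access to its random string, a streaming algorithm can maintain such a sketch in $k$ bits. Our main theorem is a converse which loses no space.

\begin{theorem}\label{thm:f2}
There is an absolute constant $C$ with the following property. Let $c\ge1$ be an integer, let $0<\eps\le1/2$, and put $\Lambda=\log^C(4c/\eps)$. Suppose that a streaming algorithm with $c$ bits of space computes $f:\F_2^n\to\{0,1\}$ with error $\gamma$ on all XOR streams of length at most $T$. Then the $\F_2$-sketch complexity of $f$ with error $\gamma+\eps$ is
\begin{enumerate}
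\item[(i)] at most $c$, if $T\ge \Lambda n\sqrt c$;
\item[(ii)] at most $(1+\delta)c$, if $0<\delta\le1$ and $T\ge\Lambda n/\delta$.
\end{enumerate}
\end{theorem}

The main theorem of \cite{HLY19} gives $O(c)$ when $T=\Omega(n^2)$. Since one may assume $c\le n$, part (i) gives $c$ when $T=\tilde O(n^{3/2})$, and part (ii) gives $(1+o(1))c$ when $T=n\log^{O(1)}c$. These bounds allow any inverse-polynomial $\eps$. (On its longer streams, the conversion of \cite{HLY19} has exponentially small additional error.) Theorem~\ref{thm:f2} follows from a simulation theorem for multi-party protocols, Theorem~\ref{thm:main}.

\paragraph{Extensions to approximation and search.}
Our sketch reproduces the output distribution of the algorithm, on a random stream with final vector $x$, up to statistical distance $\eps$. Hence Theorem~\ref{thm:f2} holds verbatim for \emph{search problems}, in which each $x$ has a set of valid outputs. For outputs in $[0,1]$, mean squared error $\gamma$ becomes $\gamma+\eps$. The corresponding theorem of \cite{HLY19} doubles $\gamma$.

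\paragraph{Extensions to other moduli.}
Modulo $p$, an update adds an element of $\Z_p$ to one coordinate, and a sketch of dimension $k$ stores a linear map $\Z_p^n\to\Z_p^k$.

\begin{theorem}\label{thm:fp}
For every prime $p$ there is a constant $C_p$ with the following property. Let $k\ge1$, $0<\delta\le1$ and $0<\eps\le1/2$. Suppose that a streaming algorithm with at most $p^k$ states solves a search problem on $\Z_p^n$ with error $\gamma$ on all streams of length at most $(n/\delta)\log^{C_p}(4k/(\delta\eps))$. Then a linear sketch of dimension at most $(1+\delta)k$ solves it with error $\gamma+\eps$.
\end{theorem}

For an integer $k$, taking $\delta=1/(2k)$ gives dimension $k$ from streams of length $\tilde O(nk)$. Theorem~\ref{thm:groups} is the general version, for abelian groups of bounded exponent.

\paragraph{Optimality of the stream length.}
The next theorem shows that the lengths above are necessary, and that the case $p=2$ really is different.

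\begin{theorem}\label{thm:lower}
Let $p$ be a prime and let $\ell\ge1$ and $w\le n$ be integers. Assume that $w\ge1200\ell^2$ if $p=2$, and that $w\ge1200\ell\log(\ell+1)$ if $p$ is odd. There is a search problem on $\Z_p^n$ such that:
\begin{enumerate}
\item[(i)] a streaming algorithm with at most $p^{\,w-w/(100\ell)}$ states solves it with error $1/10$ on all streams of length at most $\ell n/100$;
\item[(ii)] every linear sketch that solves it with error $1/2$ has dimension at least $w-w/(200\ell)$.
\end{enumerate}
\end{theorem}

So for search problems, linear sketches become exactly optimal at stream length $\tilde\Theta(n\sqrt c)$ modulo $2$, and at length $\tilde\Theta(nc)$ modulo a fixed odd prime. For $T$ between $n\log^{O(1)}c$ and this threshold, the largest possible saving of a streaming algorithm over a sketch is $\tilde\Theta(cn/T)$ bits. We do not know whether shorter streams suffice in the special case of Boolean functions.

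\paragraph{Techniques.}
We start from the reduction of \cite{HLY19}. Cut the stream into batches, and make all batches but the last uniformly random. Conditioned on the memory states between batches, the random batches are independent and uniform on sets $A_i$ of density about $2^{-c}$. If their sum is nearly invariant under a subspace $V$, then $x\bmod V$ is a sketch. In \cite{HLY19} the subspace comes from Chang's lemma, which costs a constant factor in codimension.

We instead prove a mixing theorem: $\tilde O(1/\delta)$ summands give a subspace of codimension $(1+\delta)c$. The subspace is chosen so that the summands have entropy rate $\Omega(\delta)$ in each of its quotients. The work is to show that this forces mixing in time nearly linear in $1/\delta$. For this we show that if a noise channel preserves a fixed fraction of the entropy of every subgroup, then it preserves an inverse-polylogarithmic fraction of the entropy of every distribution. We also prove a dual statement for entropy deficiency (Lemma~\ref{lem:transfer}).

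Over $\F_2$ a second step removes the remaining $\delta c$ dimensions. Any two points form an affine line, so each further batch enlarges $V$ with probability at least $1/2$ until the codimension is $c$. Balancing $1/\delta$ against $\delta c$ gives $\sqrt c$ batches.

\paragraph{Simultaneous communication.}
A protocol in which every player sends $c$ bits to a referee is a special case of the model of Theorem~\ref{thm:main}. Thus, for any task that depends on the XOR of the inputs, linear sketches attain the optimal message length exactly once there are $\tilde\Omega(\sqrt c)$ players, at the price of $\eps$ in the error.

\paragraph{Previous work.}
The closest result is that of \cite{HLY19}. The earlier randomized conversions \cite{LNW14,AHLW16}, adapted to $\F_2$ in \cite{KMSY18}, need streams of triple-exponential length. Kallaugher and Price \cite{KP20} gave explicit conversions for deterministic algorithms, and separations for short or bounded integer streams. Jiang, Liu and Yu \cite{JLY26} treat integer streams of polynomial length. We know of no earlier conversion for randomized algorithms with leading constant one on streams of polynomial length.

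Our mixing theorem is related to Bogolyubov's lemma. Following Sanders \cite{San12}, recent work \cite{Fei26,HKL26} finds subspaces of almost periods for a constant number of summands. In particular, Hosseini, Kelley and Lovett \cite{HKL26} obtain codimension $O(c^2)$ for four copies of a set of density $2^{-c}$, and show that no constant number of copies gives $O(c)$. Gowers, Green, Manners and Tao \cite{GGMT26} find a subgroup of index $2^{O(c)}$ inside a sumset with polylogarithmically many summands. We need approximate invariance in distribution, distinct summands, and the constant $1+\delta$.

Our proof relies on the polynomial Freiman--Ruzsa theorem \cite{GGMT25,GGMT26}. The operations of taking sums and fibres, the fibring inequalities and the ``endgame'' also come from those papers. Cohen and Zakharov \cite{CZ25} applied these tools in the regime of moderate doubling, and Lemma~\ref{lem:endgame} is a variant of their endgame lemma; see also Park \cite{Par26}. They look for a single subspace, for which an exponential loss is unavoidable. Our subgroups may depend on the conditioning, which keeps the losses polynomial. Iterating sums and fibres is the polarization process of Ar{\i}kan \cite{Ari09}.

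\section{Sketching over $\F_2^n$}\label{sec:F2}

\subsection{Model}

Random variables are written in bold. Two random variables are \emph{$\eps$-close} if their statistical distance is at most $\eps$.

\paragraph{Streaming algorithms.}
An algorithm with $c$ bits of space has at most $2^c$ states. Its initial state, transition function and output function may depend on a random string, which is not counted as space. Counting it would only restrict the class of algorithms that we simulate. A step counter, if one is used, is part of the state.

\paragraph{One-way broadcasting.}
We use the model of \cite{HLY19}. There are $N+1$ players with inputs $x_1,\dots,x_{N+1}\in\F_2^n$ and shared randomness $\rv r$. For $i=1,\dots,N$ in turn, player $i$ announces a $c$-bit message that depends on $x_i$, on $\rv r$ and on the earlier messages. The last player then produces an output, in an arbitrary set $\Omega$, from $x_{N+1}$, $\rv r$ and all the messages.

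For a protocol $P$ and a vector $x$, let $\rv P(x)$ be the output when $\x_1,\dots,\x_N$ are uniform and independent and $\x_{N+1}=x-\x_1-\dots-\x_N$.

\paragraph{Linear sketches.}
A sketch of cost $k$ is a random function $\g:\F_2^n\to\Omega$, each realization of which is constant on the cosets of some subspace of codimension at most $k$. It \emph{$\eps$-simulates} $P$ if $\g(x)$ and $\rv P(x)$ are $\eps$-close for every $x$.

\paragraph{Simulation theorem.}

\begin{theorem}\label{thm:main}
Let $c\ge1$ be an integer, $0<\eps\le1/2$ and $\Lambda=\log^C(4c/\eps)$, where $C$ is a large absolute constant. A one-way broadcasting protocol with $N+1$ players and $c$-bit messages is $\eps$-simulated by a linear sketch
\begin{enumerate}
\item[(i)] of cost $c$, if $N\ge\Lambda\sqrt c$;
\item[(ii)] of cost $(1+\delta)c$, if $0<\delta\le1$ and $N\ge\Lambda/\delta$.
\end{enumerate}
\end{theorem}

A streaming algorithm gives a protocol: player $i$ feeds it at most $n$ updates with sum $x_i$, and announces its state. Then $\rv P(x)$ is the output of the algorithm on a random stream of length at most $(N+1)n$ with final vector $x$. This stream is independent of $\rv r$. So Theorem~\ref{thm:main} implies Theorem~\ref{thm:f2}, and its extensions to approximation and search, after increasing $C$.

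\subsection{Proof of Theorem~\ref{thm:main}}

We use the following mixing theorem, in which $\HH$ denotes Shannon entropy. Section~\ref{sec:mix} proves it for $m=2$, which is the case needed here. Section~\ref{sec:groups} completes the proof for all $m$.

\begin{theorem}\label{thm:mix}
For every $m\ge2$ there is a constant $C_m$ with the following property. Let $G$ be a finite abelian group with $mG=0$, and let $L\ge1$, $0<\delta\le1$ and $0<\eps\le1/2$. Let $\y_1,\dots,\y_K\in G$ be independent, where
\[
\frac1K\sum_{i=1}^K\bigl(\log|G|-\HH(\y_i)\bigr)\le L,
\qquad
K\ge\frac1\delta\log^{C_m}\frac{4L}{\delta\eps}.
\]
Then there is a subgroup $V$ with $\log|G/V|\le(1+\delta)L$ such that $\sum_i\y_i$ is $\eps$-close to $\sum_i\y_i+\rv v$, where $\rv v\in V$ is uniform and independent of the $\y_i$.
\end{theorem}

For part (i) of Theorem~\ref{thm:main}, put $\delta=c^{-1/2}$ and $K=\lfloor N/2\rfloor$. For part (ii) we may assume $\delta\ge c^{-1/2}$, as otherwise part (i) applies, and we put $K=N$. In both cases $K\ge\Lambda/(3\delta)$. A mixture of sketches is a sketch, so it suffices to simulate the protocol for each fixed value of $\rv r$.

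Fix the messages $\pi_1,\dots,\pi_N$. Let $A_i$ be the set of inputs on which player $i$ sends $\pi_i$ after hearing $\pi_1,\dots,\pi_{i-1}$. Conditioned on these messages, the inputs $\x_1,\dots,\x_N$ are independent and $\x_i$ is uniform on $A_i$. The output is
\[
h(x+\x_1+\dots+\x_N)
\]
for a function $h$ determined by the messages.

\paragraph{The first $K$ players.}
The sequence $\pi_1,\dots,\pi_K$ has probability $\prod_{i\le K}(|A_i|/2^n)$. Call it \emph{typical} if this probability is at least $(\eps/3)2^{-cK}$. There are at most $2^{cK}$ sequences, so the sequence is typical with probability at least $1-\eps/3$. In that case
\[
\frac1K\sum_{i\le K}(n-\log|A_i|)\le c+\frac{\log(3/\eps)}K\le(1+\delta/3)c.
\]
Apply Theorem~\ref{thm:mix} with $L=(1+\delta/3)c$ and parameters $\delta/3$ and $\eps/3$. Its condition on $K$ holds if $C$ is large enough. We obtain a subspace $V$, determined by $\pi_1,\dots,\pi_K$, with
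\[
\codim V\le(1+\delta/3)^2c\le(1+\delta)c.
\]
Conditioned on the messages, adding a uniform element of $V$ changes the distribution of $\x_1+\dots+\x_K$ by at most $\eps/3$.

\paragraph{The remaining players.}
This step is empty in part (ii). For $i>K$, generate the input of player $i$ as follows. Draw the message from its distribution given the earlier messages. Then draw independent uniform elements $\rv a_i,\rv a_i'\in A_i$ and $\rv b_i\in\F_2$, and set
\[
\x_i=\rv a_i+\rv b_i(\rv a_i+\rv a_i').
\]
This gives the correct joint distribution. Let $V_K=V$ and $V_i=V_{i-1}+\langle\rv a_i+\rv a_i'\rangle$.

Condition on everything drawn before step $i$. The messages of player $i$ partition $\F_2^n$ into at most $2^c$ nonempty sets $A$. Therefore
\[
\Pr[\rv a_i+\rv a_i'\in V_{i-1}]\le\sum_A\frac{|A|}{2^n}\cdot\frac{|V_{i-1}|}{|A|}\le2^{c-\codim V_{i-1}}.
\]
So while the codimension exceeds $c$, each player lowers it with conditional probability at least $1/2$. In part (i) we have $\codim V\le c+\sqrt c$ and $N-K\ge\max\{4\sqrt c,\,8\ln(3/\eps)\}$. By comparison with a binomial variable, $\codim V_N\le c$ except with probability $e^{-(N-K)/8}\le\eps/3$.

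\paragraph{The sketch.}
Sample the messages, the inputs $\x_1,\dots,\x_K$, and the pairs $\rv a_i,\rv a_i'$. None of these depends on $x$. If the first $K$ messages are not typical, or if $\codim V_N$ exceeds the claimed cost, let $\g$ be constant. This happens with probability at most $2\eps/3$.

Otherwise let $\y=\sum_{i\le K}\x_i+\sum_{i>K}\rv a_i$, draw $\rv w\in V_N$ uniformly, and let $\bar x$ be a fixed representative of the coset $x+V_N$. Define
\[
\g(x)=h(\bar x+\y+\rv w).
\]
This function is constant on cosets of $V_N$, and $\g(x)$ has the distribution of $h(x+\y+\rv w)$.

Now condition on the messages and on the pairs $\rv a_i,\rv a_i'$. Then $\rv w$ is distributed as $\rv v+\sum_{i>K}\rv b_i(\rv a_i+\rv a_i')$, with $\rv v\in V$ uniform. Hence $\y+\rv w$ is distributed as $\x_1+\dots+\x_N+\rv v$, which is $(\eps/3)$-close to $\x_1+\dots+\x_N$. It follows that $\g(x)$ is $\eps$-close to $\rv P(x)$. \qed

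\section{Mixing of independent sums}\label{sec:mix}

In this section $G$ is a finite abelian group with $mG=0$, and implicit constants depend only on $m$. All random variables take finitely many values, and $\II$ denotes mutual information.

\subsection{Sources}

A \emph{source} $X$ is a random variable $\x\in G$ together with a jointly distributed \emph{label}. Its \emph{fibres} are the conditional distributions of $\x$ given the label. Define its entropy and deficiency by
\[
e(X)=\HH(\x\mid\text{label}),\qquad D(X)=\log|G|-e(X).
\]
Translating $\x$ by a function of the label changes none of the quantities below, and we identify sources that differ in this way. A \emph{refinement} of $X$ is obtained by adding information to the label. A subgroup $U$ is viewed as the uniform distribution on $U$, with no label.

Sources are always combined using independent copies, and all their labels are kept.
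\begin{itemize}
\item $X\vee Y$ is the variable $\x+\y$.
\item $X\wedge Y$ is the variable $\x$, with $\x-\y$ added to the label.
\end{itemize}
Both operations are commutative and associative, and we write $X^{\vee k}$ and $X^{\wedge k}$ for their powers. Finally, let
\[
\Delta(X,Y)=e(X\vee Y)-e(Y)=\II(\x;\x+\y\mid\text{labels}).
\]
For a subgroup $U$, the quantity $\Delta(X,U)$ is the entropy of $X$ modulo $U$. The following inequalities are standard.

\begin{lemma}\label{lem:basic}
For all sources:
\begin{enumerate}
\item[(a)] $\Delta(X,Y)\ge0$ and $\Delta(X,Y)-\Delta(Y,X)=e(X)-e(Y)$.
\item[(b)] $\Delta(X,Y)$ does not increase if $X$ is refined, or if $Y$ is replaced by $Y\vee Y'$.
\item[(c)] $\Delta(X\vee X',Y)\le\Delta(X,Y)+\Delta(X',Y)$ and $\Delta(X,Y\wedge Y')\le\Delta(X,Y)+\Delta(X,Y')$.
\item[(d)] $\Delta(X,Z)\le\Delta(X,Y)+\Delta(Y,Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
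Part (a) is immediate. In (b), refining $X$ can only lower $e(X\vee Y)$, and the second statement is data processing. The first inequality of (c) follows from (b) and the identity $\Delta(X\vee X',Y)=\Delta(X,X'\vee Y)+\Delta(X',Y)$. For the second, note that given the labels, $\Delta(X,Y\wedge Y')=\II(\x;\x+\y,\x+\y')$, and the two observations are independent given $\x$. For (d), use $\Delta(X,Z)\le\Delta(X\vee Y,Z)=\Delta(X,Y\vee Z)+\Delta(Y,Z)$ and (b).
\end{proof}

We need two results of Gowers, Green, Manners and Tao. The Ruzsa distance between two distributions is $d(\x;\y)=\HH(\x-\y)-\HH(\x)/2-\HH(\y)/2$, computed with independent copies. It satisfies the triangle inequality. For an unlabelled source $X$ and a subgroup $U$ we have $2d(X;U)=\Delta(X,U)+\Delta(U,X)$.

\begin{theorem}[{Entropic Freiman--Ruzsa; \cite[Theorem 1.8]{GGMT25}, \cite[Theorem 1.3]{GGMT26}}]\label{thm:pfr}
For any $G$-valued $\x,\y$ there is a subgroup $U$ with $d(\x;U)=O(d(\x;\y))$.
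\end{theorem}

\begin{lemma}[{Entropic Balog--Szemer\'edi--Gowers; \cite[Lemma A.2]{GGMT25}}]\label{lem:bsg}
For jointly distributed $\x,\y\in G$ and $\rv z=\x+\y$,
\[
\E_{z\sim\rv z}\,d\bigl((\x\mid\rv z=z);(\y\mid\rv z=z)\bigr)\le3\,\II(\x;\y)+2\HH(\rv z)-\HH(\x)-\HH(\y).
\]
\end{lemma}

\subsection{From subgroups to all sources}

Fix a source $Z$. We treat two settings in parallel. Each assigns to a source $A$ a size $s(A)$, a value $\Phi(A)$, and a larger source $A^+$:
\[
\begin{array}{l|ccc}
 & s(A) & \Phi(A) & A^+\\ \hline
\text{sparse setting} & e(A) & \Delta(A,Z) & A^{\vee m}\\
\text{dense setting} & D(A) & \Delta(Z,A) & A^{\wedge m}
\end{array}
\]

\begin{lemma}\label{lem:transfer}
There are constants $\beta\in(0,1/2]$ and $a$, depending only on $m$ and with $\beta=1/2$ for $m=2$, such that the following holds in either setting. Suppose that
\begin{equation}\label{eq:hyp}
\Phi(U)\ge(1-\beta)s(U)\qquad\text{for every subgroup }U.
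\end{equation}
Then for every source $A$ and every integer $r\ge1$,
\[
s(A)\le(2r)^a\,\Phi(A)+2^{1-r}s(Z).
\]
\end{lemma}

We assume \eqref{eq:hyp} for the rest of this subsection. Put $R(A)=s(A)-\Phi(A)$. In the sparse setting $R(A)=\HH(\rv a\mid\rv a+\rv z,\text{labels})$, and in the dense setting $R(A)=D(A\vee Z)$. From this and Lemma~\ref{lem:basic}(c) we get, in both settings,
\begin{equation}\label{eq:easy}
s(A)\le\Phi(A)+s(Z),\qquad\Phi(A^+)\le m\Phi(A).
\end{equation}
Suppose that we refine $A$ by an extra label $\rv t$, and that this lowers $e(A)$ by $\iota$. In the sparse setting $R$ decreases by $\II(\rv a;\rv t\mid\rv a+\rv z)$, and in the dense setting it increases by $\II(\rv t;\rv a+\rv z)$. Here we condition on the old labels. These two quantities sum to $\iota$, so
\begin{equation}\label{eq:refine}
\text{refining lowers $R$ (sparse) or raises $R$ (dense) by an amount in $[0,\iota]$.}
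\end{equation}

The first step extends \eqref{eq:hyp} to sources that come from an almost pairwise independent triple.

\begin{lemma}\label{lem:endgame}
Let $\rv t_1,\rv t_2\in G$ and $\bm\omega$ be random variables such that $\rv t_1$, $\rv t_2$ and $\rv t_1+\rv t_2$ have the same entropy conditioned on $\bm\omega$. Let $T$ be the source $\rv t_1$ with label $\bm\omega$, and let $I=\II(\rv t_1;\rv t_2\mid\bm\omega)$. Then $R(T)\le\beta s(T)+O(I)$.
\end{lemma}

\begin{proof}
Let $A$ be a source and $U$ a subgroup. By Lemma~\ref{lem:basic}(a) and (d), both $|s(A)-s(U)|$ and $|\Phi(A)-\Phi(U)|$ are at most $\Delta(A,U)+\Delta(U,A)$. So \eqref{eq:hyp} gives
\begin{equation}\label{eq:near}
R(A)\le\beta s(A)+2\bigl(\Delta(A,U)+\Delta(U,A)\bigr).
\end{equation}
Let $P$ be the refinement of $T$ by $\rv t_1+\rv t_2$. Apply Lemma~\ref{lem:bsg} for each value of $\bm\omega$ and average. The entropy terms cancel, leaving the bound $3I$. By Theorem~\ref{thm:pfr}, we can therefore assign a subgroup $U_z$ to each fibre $P_z$ of $P$ so that $\E_z d(P_z;U_z)=O(I)$.

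The quantities $R(P)$ and $s(P)$ are the averages of $R(P_z)$ and $s(P_z)$. Applying \eqref{eq:near} to each fibre gives $R(P)\le\beta s(P)+O(I)$. Finally,
\[
e(P)=\HH(\rv t_1,\rv t_2\mid\bm\omega)-\HH(\rv t_1+\rv t_2\mid\bm\omega)=e(T)-I.
\]
By \eqref{eq:refine}, replacing $P$ with $T$ changes each of $R$ and $s$ by at most $I$.
\end{proof}

Next, let
\[
q(A)=m\,s(A)-s(A^+).
\]
This measures how far the size of $A^+$ falls short of $m$ times the size of $A$. We show that splitting $A$ increases $q$ by a constant factor on average, unless $\Phi(A)$ is already comparable to $q(A)$.

\begin{lemma}\label{lem:split}
For a suitable $\beta=\beta(m)$ there is a constant $M=M(m)$ with the following property. Every source $A$ has \emph{children} $A_1=A^+,A_2,\dots,A_m$ such that
\[
\sum_js(A_j)=m\,s(A),\qquad\Phi(A_j)\le m\Phi(A),\qquad q(A)\le M\bigl(\Phi(A)+J\bigr),
\]
where $J=\sum_jq(A_j)-m\,q(A)$.
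\end{lemma}

The general case is proved in Section~\ref{sec:groups}.

\begin{proof}[Proof for $m=2$, with $\beta=1/2$]
In characteristic two, the chain rule gives
\begin{equation}\label{eq:modular}
e(X\vee Y)+e(X\wedge Y)=e(X)+e(Y),
\end{equation}
and the same identity holds for $D$. Take the children to be $A\vee A$ and $A\wedge A$. The first two assertions follow from \eqref{eq:modular} and Lemma~\ref{lem:basic}(b),(c). Also, $q(A)$ equals $e(A\wedge A)$ in the sparse setting and $D(A\vee A)$ in the dense setting.

Take four independent copies $\x_1,\dots,\x_4$ of $A$. Let $\bm\omega$ consist of their labels and their sum, and put $\rv t_1=\x_1+\x_2$ and $\rv t_2=\x_1+\x_3$. Then $\rv t_1+\rv t_2=\x_2+\x_3$, so by symmetry Lemma~\ref{lem:endgame} applies. The source $T$, and its refinement $T'$ by $\rv t_2$, are
\[
T=(A\vee A)\wedge(A\vee A),\qquad T'=(A\wedge A)\vee(A\wedge A),
\]
and $I=e(T)-e(T')$.

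In the sparse setting, $q(A\vee A)=e(T)$ and $q(A\wedge A)=2q(A)-e(T')$ by \eqref{eq:modular}. Moreover $e(T)\ge e(T')\ge q(A)$. In the dense setting, $q(A\wedge A)=D(T')$ and $q(A\vee A)=2q(A)-D(T)$. Moreover $D(T)\ge q(A)$. So in both settings $J=I$ and $s(T)\ge q(A)$. By Lemma~\ref{lem:basic}(b),(c) we have $\Phi(T)\le2\Phi(A)$, and Lemma~\ref{lem:endgame} gives
\[
q(A)\le s(T)\le2\Phi(T)+O(I)\le4\Phi(A)+O(J).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Note that $q(A)=\sum_{j\ge2}s(A_j)$ lies between $0$ and $m\,s(A)$.

First we split repeatedly. Let $q_t$ be the average of $q$ over the $m^t$ descendants of $A$ in generation $t$. Their average size is $s(A)$, so $q_t\le m\,s(A)$. Each of them has value at most $m^t\Phi(A)$. With $b=1+1/(Mm)$, Lemma~\ref{lem:split} gives
\[
q_{t+1}\ge b\,q_t-m^{t-1}\Phi(A).
\]
Hence $q(A)=q_0\le b^{-t}m\,s(A)+m^t\Phi(A)$ for every $t$. Take the least $t$ with $b^{-t}m\le1/r$. For a constant $a_0=a_0(m)$ this yields
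\begin{equation}\label{eq:q}
q(A)\le s(A)/r+(2r)^{a_0}\Phi(A)\qquad\text{for every source }A.
\end{equation}

Now we grow the source. Let $A^{(0)}=A$ and $A^{(i+1)}=(A^{(i)})^+$, and put $u_i=s(A^{(i)})/m^i$. Then $u_i-u_{i+1}=q(A^{(i)})/m^{i+1}\ge0$, so $u_i\le s(A)$. By \eqref{eq:easy} we have $\Phi(A^{(i)})\le m^i\Phi(A)$. Applying \eqref{eq:q} to $A^{(i)}$ gives
\[
u_i-u_{i+1}\le\tfrac12\bigl(s(A)/r+(2r)^{a_0}\Phi(A)\bigr).
\]
Summing over $i<r$, we get $2u_r\ge s(A)-r(2r)^{a_0}\Phi(A)$. On the other hand, \eqref{eq:easy} gives $u_r\le\Phi(A)+2^{-r}s(Z)$. The lemma follows with $a=a_0+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}

Call a source $X$ \emph{$\eta$-rich} if $\Delta(X,U)\ge\eta\log|G/U|$ for every subgroup $U$. In words, $X$ has entropy rate at least $\eta$ in every quotient. We first use the sparse setting to raise the rate to a constant.

\begin{claim}\label{cl:rich}
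Let $0<\eta\le1$. If $X$ is $\eta$-rich, then $X^{\vee k}$ is $\beta$-rich for some $k\le\eta^{-1}\log^{O(1)}(4/\eta)$.
\end{claim}

\begin{proof}
Let $r=\lceil\log(8/\eta)\rceil$, $k=\lceil2(2r)^a/\eta\rceil$ and $Z=X^{\vee k}$. Suppose that $Z$ is not $\beta$-rich. Replace $G$ by a nontrivial quotient in which the entropy rate of $Z$ is smallest, and call this rate $\beta'<\beta$. The image of $X$ is still $\eta$-rich. Write $g=\log|G|>0$.

We now have $e(Z)=\beta'g$, and $\Delta(Z,U)\ge\beta'(g-e(U))$ for every subgroup $U$. By Lemma~\ref{lem:basic}(a),
\[
\Delta(U,Z)=e(U)-e(Z)+\Delta(Z,U)\ge(1-\beta')e(U).
\]
So \eqref{eq:hyp} holds in the sparse setting. The increments $\Delta(X,X^{\vee j})$ are nonincreasing in $j$, and their sum over $0\le j<k$ is $e(Z)\le g$. Thus $\Delta(X,Z)\le g/k$. Lemma~\ref{lem:transfer} now gives
\[
\eta g\le e(X)\le(2r)^ag/k+2^{1-r}g\le\tfrac34\eta g,
\]
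a contradiction.
\end{proof}

\paragraph{Choosing the subgroup.}
Rename the summands $\y_0,\y_1,\dots,\y_{K'}$, where $K'=K-1$ and $\y_0$ has the largest entropy. Then $\y_0$ has deficiency at most $L$. Let $X$ be the source $\y_{\rv j}$ with label $\rv j$, where $\rv j\in\{1,\dots,K'\}$ is uniform. Put $\eta=\delta/4$. Then $D(X)\le LK/K'\le(1+\eta)L$.

Choose a subgroup $V$ that minimizes $\Delta(X,V)-\eta D(V)$. This expression vanishes at $G$, so
\[
\eta D(V)\ge\Delta(X,V)\ge e(X)-e(V)=D(V)-D(X).
\]
Therefore $\log|G/V|=D(V)\le\frac{1+\eta}{1-\eta}L\le(1+\delta)L$, as required.

Label each $\y_j$ by its coset modulo $V$, and translate it into $V$ using this label. We obtain sources $X_0,\dots,X_{K'}$ on the group $V$. From now on, deficiencies are measured in $V$. The deficiency of $X_j$ is at most that of $\y_j$, because the label has entropy at most $\log|G/V|$.

Let $X'$ be the source $X_{\rv j}$, with $\rv j$ included in the label. For every subgroup $U\le V$, the choice of $V$ gives
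\[
\Delta(X',U)=\Delta(X,U)-\Delta(X,V)\ge\eta\log|V/U|.
\]
So $X'$ is $\eta$-rich in $V$.

\paragraph{A contraction inequality.}
There is $k\le\eta^{-1}\log^{O(1)}(4/\eta)$ for which $Z=(X')^{\vee k}$ is $(1-\beta)$-rich. For $m=2$ this is Claim~\ref{cl:rich}, since $\beta=1/2$. For other $m$ we also apply Claim~\ref{cl:boost} below.

Thus $Z$ satisfies \eqref{eq:hyp} in the dense setting, and $D(Z)\le D(X')\le2L$. Apply Lemma~\ref{lem:transfer} with $r=\lceil\log(8L/\eps^2)\rceil$, and use $\Delta(Z,A)\le k\Delta(X',A)$. With $Q=(2r)^ak$, we find that every source $A$ on $V$ satisfies
\begin{equation}\label{eq:contract}
D(A)\le\frac Q{K'}\sum_{j=1}^{K'}\Delta(X_j,A)+\frac{\eps^2}2.
\end{equation}

\paragraph{Adding the summands.}
For $S\subseteq\{1,\dots,K'\}$, let $A_S$ be the sum of $X_0$ and the sources $X_j$ with $j\in S$. Let $\psi(t)=\E D(A_{\rv S})$, where $\rv S$ contains each index independently with probability $t$. Differentiating this polynomial in $t$ gives
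\[
-\psi'(t)=\sum_j\E\Delta(X_j,A_{\rv S\setminus\{j\}})
\ge\sum_j\E\Delta(X_j,A_{\rv S})
\ge\frac{K'}Q\Bigl(\psi(t)-\frac{\eps^2}2\Bigr).
\]
The first inequality is Lemma~\ref{lem:basic}(b), and the second is \eqref{eq:contract}. Since $\psi(0)\le L$, we get
\[
\psi(1)\le\eps^2/2+Le^{-K'/Q}\le\eps^2,
\]
provided that $C_m$ is large enough.

Given the cosets of all the $\y_j$, their sum lies in one coset of $V$, and adding $\rv v$ makes it uniform on that coset. The quantity $\psi(1)$ is the average relative entropy of the sum with respect to this uniform distribution. By Pinsker's inequality and Jensen's inequality, the average statistical distance is at most $\eps$. \qed

\section{Sketching over groups of exponent $m$}\label{sec:groups}

Protocols and simulation are defined over a finite abelian group $G$ as in Section~\ref{sec:F2}. We now allow any real $c\ge1$, with each message taken from a set of size at most $2^c$. As in \cite{HLY19}, a sketch has \emph{complexity} $r$ if each of its realizations is constant on the cosets of a subgroup of index at most $r$.

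\begin{theorem}\label{thm:groups}
For every $m\ge2$ there is a constant $C'_m$ with the following property. Let $mG=0$, $0<\delta\le1$, $0<\eps\le1/2$ and $N\ge\delta^{-1}\log^{C'_m}(4c/(\delta\eps))$. Then every one-way broadcasting protocol over $G$ with $N+1$ players and $c$-bit messages is $\eps$-simulated by a sketch of complexity $2^{(1+\delta)c}$.
\end{theorem}

For comparison, the bound in \cite{HLY19} is $m^{O(c)}$ for $N\ge10n\log m$, when $G$ has $n$ cyclic factors. Their constants do not depend on $m$, whereas ours do.

To prove Theorem~\ref{thm:groups}, repeat the proof of Theorem~\ref{thm:main}(ii) with $K=N$, writing the output as $h(x-\x_1-\dots-\x_N)$ and the sketch as $h(\bar x-\y-\rv w)$. That argument uses only Theorem~\ref{thm:mix}. Theorem~\ref{thm:fp} is the case $G=\Z_p^n$ and $c=k\log p$. It remains to prove the two steps of Theorem~\ref{thm:mix} that were postponed.

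\subsection{Raising a constant entropy rate}

\begin{claim}\label{cl:boost}
There is a constant $k=k(m)$ such that if $Y$ is $\beta$-rich, then $Y^{\vee k}$ is $(1-\beta)$-rich.
\end{claim}

\begin{proof}
Take $k=2^t$ for a large constant $t$. Richness passes to quotients, so it suffices to show that $D(Y^{\vee k})\le\beta g$, where $g=\log|G|$. By telescoping, for some $i<t$ the source $W=Y^{\vee2^i}$ has $\Delta(W,W)\le g/t$.

The quantity $\Delta(W,W)$ is the average of $d(W_z;-W_{z'})$ over pairs of independent fibres. Fix $z$ for which the average over $z'$ is at most $g/t$. Theorem~\ref{thm:pfr} gives a subgroup $U$ with $d(W_z;U)=O(g/t)$. By the triangle inequality, $\E_{z'}d(-W_{z'};U)=O(g/t)$. That is, $\Delta(W,U)+\Delta(U,W)=O(g/t)$. Since $W$ is $\beta$-rich,
\[
D(Y^{\vee k})\le D(W)\le D(U)+\Delta(U,W)\le\Delta(W,U)/\beta+\Delta(U,W)=O(g/t).
\]
This is at most $\beta g$ when $t$ is large enough.
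\end{proof}

\subsection{Proof of Lemma~\ref{lem:split} for general $m$}

Take $\beta=1/(2m^2)$. Let $\x_1,\dots,\x_m$ be independent copies of $A$. For $2\le j\le m$, define the child $A_j$ as follows.
\begin{itemize}
\item In the sparse setting, $A_j$ is $\x_j$, with $\x_1+\dots+\x_j$ added to the labels.
\item In the dense setting, $A_j$ is $\x_j-\x_1$, with the differences $\x_l-\x_1$ for $l<j$ added to the labels. Thus $A_j=A\vee(-A^{\wedge(j-1)})$.
\end{itemize}
The chain rule gives $\sum_js(A_j)=m\,s(A)$, and Lemma~\ref{lem:basic} gives $\Phi(A_j)\le m\Phi(A)$. In particular $q\ge0$ on all sources, and
\[
J=m\,s(A^+)-\sum_js(A_j^+),\qquad q(A^+)\le m\,q(A)+J.
\]

In each setting we will find $T$ and $I$ as in Lemma~\ref{lem:endgame}, and a source $B$, such that
\begin{gather}
I\le J,\qquad s(T)\le q(A^+),\label{eq:T}\\
s(B)\ge\max_{j\ge2}s(A_j),\qquad\Phi(B)\le m\Phi(A),\qquad R(B)\le R(T)+I.\label{eq:B}
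\end{gather}
This suffices. Indeed $s(B)\ge q(A)/m$, so Lemma~\ref{lem:endgame} gives
\[
q(A)/m-m\Phi(A)\le R(B)\le\beta m\,q(A)+O(J),
\]
and $\beta m=1/(2m)$.

Both constructions use an $m\times m$ array $\x=(\x_{ij})$ of independent copies of $A$. All entropies below are conditioned on the labels of these copies. Since $mG=0$, indices used as coefficients may be read modulo $m$.

\paragraph{The sparse setting.}
This is the array of \cite{GGMT26}. Let $\bm\rho_i$ be the row sums, $\bm\kappa_j$ the column sums, and $\rv w$ the total sum. Let $\bm\omega$ consist of $\rv w$ and the labels, and put
\[
\rv t_1=\sum_ii\bm\rho_i,\qquad\rv t_2=\sum_jj\bm\kappa_j.
\]
The maps $(i,j)\mapsto(j,i)$ and $(i,j)\mapsto(i+j,j)$ permute the entries of the array. Hence $\rv t_1$, $\rv t_2$ and $\rv t_1+\rv t_2$ have the same entropy given $\bm\omega$.

Expand $\HH(\bm\kappa\mid\bm\rho)$ by the chain rule, starting from the last column. In the term for $\bm\kappa_j$, condition further on all entries in later columns. The term then becomes $e(A_j^+)$ for $j\ge2$. Thus $\HH(\bm\kappa\mid\bm\rho)\ge\sum_{j\ge2}e(A_j^+)$, and
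\[
I\le\II(\bm\rho;\bm\kappa\mid\rv w)=m\,e(A^+)-e(A_1^+)-\HH(\bm\kappa\mid\bm\rho)\le J.
\]
Also $e(T)\le\HH(\bm\rho\mid\rv w)=q(A^+)$. This proves \eqref{eq:T}.

Let $B$ be the refinement of $T$ by $\bm\rho_3,\dots,\bm\rho_m$. Then $R(B)\le R(T)$ by \eqref{eq:refine}. Up to translation, $B$ is $\bm\rho_2$ labelled by $\bm\rho_1+\bm\rho_2$. This refines $A^+$, so $\Phi(B)\le m\Phi(A)$. Revealing all but one entry of row $2$, and all but $j-1$ entries of row $1$, turns $B$ into $A_j$. So $e(B)\ge e(A_j)$, and \eqref{eq:B} holds.

\paragraph{The dense setting.}
For a subgroup $\Gamma\le G^{m\times m}$, put $h(\Gamma)=\HH(\x\mid\x\bmod\Gamma)$. Equivalently, $h(\Gamma)=\HH(\bm\gamma\mid\x+\bm\gamma)$ for an independent uniform $\bm\gamma\in\Gamma$. Submodularity of entropy gives
\begin{equation}\label{eq:super}
h(\Gamma)+h(\Gamma')\le h(\Gamma+\Gamma')+h(\Gamma\cap\Gamma').
\end{equation}
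Let $\Gamma_0$, $\Gamma_{\rm r}$ and $\Gamma_{\rm c}$ consist of the arrays that are constant, constant on each row, and constant on each column, respectively. Then $h(\Gamma_0)=e(A_1^+)$ and $h(\Gamma_{\rm r})=h(\Gamma_{\rm c})=m\,e(A^+)$.

Write $\rv d_{ij}=\x_{ij}-\x_{i1}$. By the chain rule,
\[
h(\Gamma_{\rm r}+\Gamma_{\rm c})-h(\Gamma_{\rm r})
=\HH\bigl((\rv d_{1j})_j\mid(\rv d_{ij}-\rv d_{1j})_{i,j}\bigr)
\le\sum_{j\ge2}\HH\bigl(\rv d_{1j}\mid(\rv d_{il})_{i,\,l<j},(\rv d_{ij}-\rv d_{1j})_i\bigr).
\]
The $j$-th term on the right is $e(A_j^+)$. Since $J=\sum_je(A_j^+)-m\,e(A^+)$, we obtain
\begin{equation}\label{eq:J}
h(\Gamma_{\rm r}+\Gamma_{\rm c})-h(\Gamma_{\rm r})-h(\Gamma_{\rm c})+h(\Gamma_0)\le J.
\end{equation}

Now let $\rv u,\rv t_1,\rv t_2\in G$ be uniform and independent of each other and of the array. Let $\bm\omega$ consist of the labels and the array $(\x_{ij}+\rv u+i\rv t_1+j\rv t_2)$. The variables $\rv t_1$, $\rv t_2$ and $\rv t_1+\rv t_2$ have the same entropy given $\bm\omega$. This follows by permuting the entries, since $i\rv t_1+j\rv t_2=i(\rv t_1+\rv t_2)+(j-i)\rv t_2$.

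Let $\Gamma_1\le\Gamma_{\rm r}$ and $\Gamma_2\le\Gamma_{\rm c}$ consist of the arrays $(u+it)_{ij}$ and $(u+jt)_{ij}$, respectively, for $u,t\in G$. Then
\[
\HH(\rv t_1\mid\bm\omega)=h(\Gamma_1+\Gamma_2)-h(\Gamma_2),\qquad
\HH(\rv t_1\mid\bm\omega,\rv t_2)=h(\Gamma_1)-h(\Gamma_0),
\]
and $I$ is the difference of these two quantities. We have $(\Gamma_1+\Gamma_2)\cap\Gamma_{\rm c}=\Gamma_2$ and $(\Gamma_1+\Gamma_{\rm c})\cap\Gamma_{\rm r}=\Gamma_1$. So \eqref{eq:super} gives
\begin{align*}
h(\Gamma_1+\Gamma_2)-h(\Gamma_2)&\le h(\Gamma_1+\Gamma_{\rm c})-h(\Gamma_{\rm c}),\\
h(\Gamma_1+\Gamma_{\rm c})-h(\Gamma_1)&\le h(\Gamma_{\rm r}+\Gamma_{\rm c})-h(\Gamma_{\rm r}).
\end{align*}
Adding these and using \eqref{eq:J} shows that $I\le J$. Next, $h(\Gamma_{\rm r})-h(\Gamma_1)\le\log|\Gamma_{\rm r}/\Gamma_1|=(m-2)\log|G|$. Therefore
\[
D(T)\le\log|G|-h(\Gamma_1)+h(\Gamma_0)\le(m-1)\log|G|-h(\Gamma_{\rm r})+h(\Gamma_0)=q(A^+).
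\]
This proves \eqref{eq:T}.

Finally, let $B$ be $\rv t_1$, labelled by the entries $\x_{ij}+\rv u+i\rv t_1$ with $i\in\{1,2\}$ and by their labels. The refinement of $T$ by $\rv t_2$ is also a refinement of $B$, so $R(B)\le R(T)+I$ by \eqref{eq:refine}. The two offsets $\rv u+\rv t_1$ and $\rv u+2\rv t_1$ are independent and uniform, and $\rv t_1$ is their difference. Hence, up to translation, $B=A^+\vee(-A^+)$. This source refines every $A_j$ with $j\ge2$, and $\Phi(B)\le\Phi(A^+)\le m\Phi(A)$. So \eqref{eq:B} holds. \qed

\section{Lower bounds on the stream length}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. The task is to recover part of $x$ up to an error from a set $E$. The set is rich enough for a streaming algorithm to save space, but it is sparse in every large affine subspace.

\paragraph{The problem.}
Put $b=\lfloor w/(16\ell)\rfloor$. Either hypothesis on $w$ implies $b\ge w/(32\ell)\ge10\log(\ell+1)$. For each $u\in\Z_p^b$ and $t\in\{1,\dots,\ell\}$, choose a vector
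\[
a(u,t)=(u,z(u,t))\in\Z_p^b\times\Z_p^{w-b},
\]
in such a way that any $4\ell$ of these vectors are linearly independent. The $z(u,t)$ can be chosen greedily. There are at most $p^{2b}$ of them, so at each step fewer than $(p^{2b+1})^{4\ell}\le p^{12b\ell}\le p^{w-b}$ vectors are combinations of at most $4\ell-1$ earlier ones. Let $E\subseteq\Z_p^w$ be the set of sums of at most $\ell$ distinct vectors $a(u,t)$.

For $\sigma\in\Z_n$, let $x^\sigma=(x_{\sigma+1},\dots,x_{\sigma+w})$, with indices taken modulo $n$. A valid output for $x$ is a pair $(\sigma,y)$ with $x^\sigma-y\in E$.

\paragraph{The streaming algorithm.}
Choose $\sigma$ uniformly. Maintain a vector $y=(u,z)\in\Z_p^b\times\Z_p^{w-b}$ and a counter $t$, all initially zero. Apply to $y$ every update that affects $x^\sigma$. Whenever $u$ has at least $b/10$ nonzero coordinates, \emph{flush} it: increase $t$ by one and subtract $a(u,t)$ from $y$. This resets $u$ to zero. If more than $\ell$ flushes are needed, just set $u$ to zero on the later ones. At the end, output $(\sigma,y)$.

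If there are at most $\ell$ flushes, then $x^\sigma-y\in E$. Each flush requires at least $b/10$ new updates to the first $b$ coordinates of $x^\sigma$. On a stream of length at most $\ell n/100$, the expected number of such updates is at most $\ell b/100$. By Markov's inequality, the error probability is at most $1/10$.

Between updates, $u$ has fewer than $b/10$ nonzero coordinates, so it takes at most $2^{0.47b}p^{0.1b}\le p^{0.57b}$ values. The counter takes $\ell+1\le p^{0.1b}$ values. The number of states is therefore at most $p^{w-0.33b}\le p^{w-w/(100\ell)}$. This proves part (i).

\paragraph{Linear sketches.}

\begin{claim}\label{cl:sparse}
If at least half of the points of a $d$-dimensional affine subspace of $\Z_p^w$ lie in $E$, then $d\le w/(200\ell)$.
\end{claim}

\begin{proof}
Let $B$ be the set of these points. By linear independence, each element of $E$ has a unique representation as a $0/1$ combination of at most $\ell$ vectors $a(u,t)$. For the same reason, a linear relation among at most four elements of $E$ also holds among their coefficient vectors.

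Suppose that $p=2$. Bonami's lemma \cite[Section 9.1]{OD14} states that $\E F^4\le9^\ell(\E F^2)^2$ for every real polynomial $F$ of degree at most $\ell$ in independent uniform signs. Apply it to the sum of the monomials given by the coefficient vectors of $B$. It shows that at most $9^\ell|B|^2$ quadruples in $B^4$ have sum zero. By Cauchy--Schwarz, there are at least $|B|^4/2^d\ge2^{d-2}|B|^2$ such quadruples. Hence $d\le2+\ell\log9\le6\ell\le w/(200\ell)$.

Suppose that $p$ is odd. If $0/1$ vectors satisfy $v+v'=2v''$ modulo $p$, then they are equal. So $B$ has no nontrivial three-term progression. By Meshulam's theorem \cite{Mes95}, such a subset of $\Z_p^d$ has density at most $2/d$. Hence $d\le4\le w/(200\ell)$.
\end{proof}

Consider a sketch of dimension $k$ with error $1/2$, and run it on a uniform input. By averaging, we can fix its randomness and the value of its linear map so that the output $(\sigma,y)$ is valid for at least half of the inputs consistent with that value. These inputs form an affine subspace of codimension at most $k$. The map $x\mapsto x^\sigma-y$ sends the uniform distribution on this subspace to the uniform distribution on an affine subspace of $\Z_p^w$ of dimension at least $w-k$. At least half of the image lies in $E$. Claim~\ref{cl:sparse} gives $k\ge w-w/(200\ell)$, which proves part (ii). \qed

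\begin{thebibliography}{GGMT26}

\bibitem[AHLW16]{AHLW16}
Y.~Ai, W.~Hu, Y.~Li and D.~P. Woodruff.
New characterizations in turnstile streams with applications.
In \emph{CCC}, 2016.

\bibitem[Ar{\i}09]{Ari09}
E.~Ar{\i}kan.
Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels.
\emph{IEEE Trans. Inform. Theory}, 55(7), 2009.

\bibitem[CZ25]{CZ25}
A.~Cohen and D.~Zakharov.
Moderate-doubling sets in $\F_2^n$ intersect subspaces.
arXiv:2512.19884, 2025.

\bibitem[Fei26]{Fei26}
Y.~Fei.
Improved almost-periodicity bounds and the Bogolyubov--Ruzsa lemma.
arXiv:2611.38354, 2026.

\bibitem[Gan08]{Gan08}
S.~Ganguly.
Lower bounds on frequency estimation of data streams.
In \emph{CSR}, 2008.

\bibitem[GGMT25]{GGMT25}
W.~T. Gowers, B.~Green, F.~Manners and T.~Tao.
On a conjecture of Marton.
\emph{Ann. of Math.}, 201(2), 2025. arXiv:2311.05762.

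\bibitem[GGMT26]{GGMT26}
W.~T. Gowers, B.~Green, F.~Manners and T.~Tao.
Marton's conjecture in abelian groups with bounded torsion.
\emph{Ann. Fac. Sci. Toulouse Math.}, 35(1):1--33, 2026. arXiv:2404.02244.

\bibitem[HKL26]{HKL26}
K.~Hosseini, Z.~Kelley and S.~Lovett.
Improvements and barriers on the Bogolyubov--Ruzsa theorem.
arXiv:2612.03344, 2026.

\bibitem[HLY19]{HLY19}
K.~Hosseini, S.~Lovett and G.~Yaroslavtsev.
Optimality of linear sketching under modular updates.
In \emph{CCC}, 2019. arXiv:1809.09063.

\bibitem[JLY26]{JLY26}
C.~Jiang, Y.~Liu and H.~Yu.
Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams.
Preprint, April 2026.

\bibitem[KMSY18]{KMSY18}
S.~Kannan, E.~Mossel, S.~Sanyal and G.~Yaroslavtsev.
Linear sketching over $\F_2$.
In \emph{CCC}, 2018.

\bibitem[KP20]{KP20}
J.~Kallaugher and E.~Price.
Separations and equivalences between turnstile streaming and linear sketching.
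In \emph{STOC}, 2020. arXiv:1905.02358.

\bibitem[LNW14]{LNW14}
Y.~Li, H.~L. Nguyen and D.~P. Woodruff.
Turnstile streaming algorithms might as well be linear sketches.
In \emph{STOC}, 2014.

\bibitem[Mes95]{Mes95}
R.~Meshulam.
On subsets of finite abelian groups with no 3-term arithmetic progressions.
\emph{J. Combin. Theory Ser. A}, 71(1), 1995.

\bibitem[O'D14]{OD14}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[Par26]{Par26}
J.~Park.
Dimension-free exponential entropy quotients over $\F_2$.
arXiv:2610.38525, 2026.

\bibitem[San12]{San12}
T.~Sanders.
On the Bogolyubov--Ruzsa lemma.
\emph{Anal. PDE}, 5(3), 2012.

\end{thebibliography}

\end{document}
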